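\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Online Speed Scaling with Bounded Speed and Sleep State: Worst-Case Energy Ratio $\Theta(2^\alpha)$ at Throughput Ratio 6}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Jobs with deadlines arrive online at one processor that has maximum speed $T$, power $s^\alpha+g$ at speed $s$, and a sleep state. An algorithm is compared, for both throughput and energy, with the cheapest offline schedule of maximum throughput. The best previous algorithm, by Han et al., is $4$-competitive for throughput and $(\alpha^\alpha+\alpha^24^\alpha+2)$-competitive for energy. We give a deterministic algorithm that is $6$-competitive for throughput and $(8+\min\{2^{\alpha+1},3T^\alpha/g\})$-competitive for energy. A matching lower bound shows that, for every fixed throughput ratio $\gamma\ge6$, the best energy ratio is $\Theta(1+\min\{2^\alpha,T^\alpha/g\})$, uniformly in all parameters of the processor. A second algorithm keeps the optimal deterministic throughput ratio $4$ and has energy ratio $O(e^\alpha)$.

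\noindent\textbf{Keywords:} Speed scaling, bounded speed, sleep state, throughput, competitive analysis
\end{abstract}

\section{Introduction}

A processor can save energy by slowing down and by sleeping. Both are risky when jobs have deadlines, because postponed work may collide with work that arrives later. If the processor has a top speed, such a collision can make it impossible to finish all the jobs.

In the model of Yao, Demers and Shenker \cite{yao}, each job $j$ has a release time $r_j$, a deadline $d_j$ and a volume $w_j$. Jobs may be preempted, and speed $s$ costs power $s^\alpha$, where $\alpha>1$. Their offline algorithm YDS finishes all jobs with minimum energy when the speed is unbounded. An online algorithm learns of a job only at its release. The online algorithm OA has competitive ratio $\alpha^\alpha$ and BKP has ratio at most $2(\frac{\alpha}{\alpha-1})^\alpha e^\alpha$ \cite{bkp}. The algorithm qOA does better for small $\alpha$, and no deterministic algorithm beats $e^{\alpha-1}/\alpha$ \cite{qoa}.

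Irani, Shukla and Gupta \cite{irani} added a sleep state. The processor uses power $P(s)=s^\alpha+g$ while awake and none while asleep. It starts asleep, and each wake-up costs $L$. For unbounded speed, Han et al.\ \cite{han} obtained the ratio $\max\{4,\alpha^\alpha+2\}$, and Nguyen \cite{thang} obtained $\max\{4,\alpha^\alpha\}$. Kumar and Shannigrahi \cite{ks} adapted qOA to the sleep state, with ratio $\max\{4,2+(2-1/\alpha)^\alpha2^{\alpha-1}\}$. They proposed the speed-bounded model as a direction for further work.

That model is due to Chan et al.\ \cite{chan}. The speed may not exceed $T$, and the \emph{throughput} of a schedule is the total volume of the jobs that it finishes on time. The benchmark OPT has maximum throughput, and minimum energy subject to that. We call an algorithm \emph{$(\gamma,c)$-competitive} if, on every instance, it achieves at least $1/\gamma$ of the throughput of OPT and uses at most $c$ times its energy. A deterministic algorithm needs $\gamma\ge4$ even if energy is ignored \cite{baruah}.

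Chan et al.\ gave a $(14,\alpha^\alpha+\alpha^24^\alpha)$-competitive algorithm without a sleep state. The algorithm Slow-D of Bansal et al.\ \cite{slowd} lowered $14$ to $4$. Han et al.\ \cite{han} extended it to the sleep state, with energy ratio $\alpha^\alpha+\alpha^24^\alpha+2$. All three take their speed from OA and inherit its term $\alpha^\alpha$. We know of no later improvement for this problem. Related work treats the offline problem \cite{li} and the different objective of energy plus the value of rejected jobs \cite{cll,kling}.

\subsection{Our contribution}

We determine the best energy ratio up to a constant factor, for every fixed throughput ratio of at least $6$. The following theorems hold for all $\alpha>1$, $T>0$ and $g,L\ge0$, with $T^\alpha/0=\infty$.

\begin{theorem}\label{t1}
The deterministic online algorithm S2L is $6$-competitive for throughput and $\bigl(8+\min\{2^{\alpha+1},3T^\alpha/g\}\bigr)$-competitive for energy.
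\end{theorem}

\begin{theorem}\label{t2}
Every deterministic $(\gamma,c)$-competitive algorithm has
\[
c\ \ge\ \frac1{2\gamma}\cdot\frac{T^\alpha+g}{(T/2)^\alpha+g}.
\]
For randomized algorithms, with both guarantees in expectation, the same holds with $8\gamma^2$ in place of $2\gamma$.
\end{theorem}

Put $\Lambda=\min\{2^\alpha,T^\alpha/g\}$. The upper bound is at most $8+3\Lambda$, and the deterministic lower bound is at least $(1+\Lambda)/(6\gamma)$. So for each fixed $\gamma\ge6$ the best energy ratio is $\Theta(1+\Lambda)$, with constants independent of $\alpha,T,g,L$. In the worst case over processors it is $\Theta(2^\alpha)$. This is also new without a sleep state ($g=L=0$).

The ratio is exponentially smaller than the lower bound $e^{\alpha-1}/\alpha$ for finishing all jobs. This is possible because S2L drops some jobs in order to save energy, even when it could finish them. Our second algorithm drops jobs only under high load.

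\begin{theorem}\label{t3}
The deterministic online algorithm SeL is $4$-competitive for throughput and $\bigl(8+2\max\{e^\alpha,(\alpha+1)2^\alpha\}\bigr)$-competitive for energy. It finishes every job if the instance is feasible at speed $T/e$.
\end{theorem}

Theorem~\ref{t3} improves the bound of Han et al.\ for every $\alpha\ge2$. At $\alpha=3$ their guarantee is $(4,605)$, and ours are $(4,72)$ and $(6,24)$. We do not know whether throughput ratio exactly $4$ is compatible with energy ratio $O(2^\alpha)$.

Both algorithms give each job a \emph{level} when it arrives, and run at a multiple of the highest current level. This speed is bounded pointwise by a multiple of the YDS speed, so no potential function is needed. Lemma~\ref{work} shows that it still provides enough capacity, and Lemmas~\ref{swap} and~\ref{opt} compare YDS with OPT.

Several ingredients come from earlier work. The abort rule of S2L is in the style of TD1 \cite{baruah}. The urgent jobs and the admission rule of SeL follow Slow-D \cite{slowd}. The sleep rule and its charging argument adapt \cite{irani,han}, and the idea of comparing OPT with YDS on overloaded intervals is from \cite{chan}. The averaging in Lemma~\ref{work} is a form of randomized doubling, and the speed factor $e$ already appears in BKP \cite{bkp}.

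\section{Algorithm S2L}

We rescale so that $T=1$, which replaces $g$ by $g/T^\alpha$. The window of job $j$ is $I_j=[r_j,d_j)$. Jobs with $w_j>|I_j|$ cannot be finished and are ignored. Jobs are numbered in order of arrival, and sets of times of measure zero are ignored.

For a job set $S$, let $w(S)$ be its volume, and let $S(H)$ be the jobs of $S$ with windows inside $H$. Recall that $S$ is feasible at speed $\theta$ if and only if $w(S(H))\le\theta|H|$ for every interval $H$, and that earliest deadline first (EDF) then finishes it. A \emph{partial schedule} runs each job $j$ only in $I_j$ and gives it at most $w_j$ work.

Let $s^*$ minimize $P(s)/s$ on $(0,1]$, and put $\kappa=P(s^*)/s^*$ and $s_0=s^*/3$. If $g=0$, put $s^*=\kappa=0$. OPT finishes a set $J^*$ of volume $W^*$. Its energy is $E^*=E_d+E_s+E_w$, the sum of its dynamic ($s^\alpha$), static ($g$) and wake-up costs. Note that
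\begin{equation}\label{basic}
\kappa W^*\le E_d+E_s\qquad\text{and}\qquad gW^*\le E_s .
\end{equation}

Let $y_S(t)$ be the speed of the YDS schedule for $S$, with no speed bound, and write $y$ when $S$ contains all jobs. We use one standard property \cite{yao,bkp}: YDS runs each job at a single speed, which is the minimum of $y_S$ on its window. In particular, the jobs run during $\{y_S>\theta\}$ have their windows inside this set.

The \emph{level} $\ell_j$ is the speed of job $j$ in the YDS schedule for the jobs $1,\dots,j$. It is known at time $r_j$, and $\ell_j\ge w_j/|I_j|$. Define
\[
v_t(z)=\max\{\ell_j: r_j\le t,\ z\in I_j\},\qquad v(z)=v_z(z),
\]
where an empty maximum is $0$. Finished and discarded jobs count here too. Thus $v_t\le v$ everywhere, with equality up to time $t$.

\begin{lemma}\label{levels}
(a) $v\le y$. (b) The jobs of level at most $\theta$ are feasible at speed $\theta$.
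\end{lemma}

\begin{proof}
We first show that $S\subseteq S'$ implies $y_S\le y_{S'}$. Otherwise, for some $\theta$, the set $B=\{y_S>\theta\ge y_{S'}\}$ has positive measure. A job run during $B$ in the schedule for $S$ has its window inside $\{y_S>\theta\}$. In the schedule for $S'$ it has speed at most $\theta$, so it is run only during $B$. Hence $\int_By_S\le\int_By_{S'}$, a contradiction. Part (a) follows, since $y\ge y_{\{1,\dots,j\}}\ge\ell_j$ on $I_j$.

For (b), add the jobs of level at most $\theta$ in order. Suppose that job $j$ creates the first set $S$ that is infeasible at speed $\theta$. The jobs run during $A=\{y_S>\theta\}$ have windows in $A$ and volume greater than $\theta|A|$. Job $j$ is one of them, since $S\setminus\{j\}$ is feasible. So $y_S>\theta$ on $I_j$, and monotonicity gives $\ell_j>\theta$, a contradiction. \qed
\end{proof}

\noindent\textbf{The sleep rule.} Both algorithms alternate between \emph{rests} and \emph{active periods}, beginning with a rest. During a rest the speed is $0$ and released jobs are collected. An awake processor goes to sleep once the rest has lasted $L/g$, and never does so if $g=0$.

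The rest ends at the first time $t$ at which, for some deadline $u$ of a collected job, the collected jobs due by $u$ have volume at least $s_0(u-t)$. For the smallest such $u$, we call $[t,u)$ a \emph{guard interval}. The processor wakes up if necessary, and the collected jobs are \emph{presented} to the scheduler in order of arrival. Jobs released during the active period are presented at once. The period ends at the first time, not before $u$, at which no job is pending after the releases at that time have been handled.

Let $a_j$ be the time at which $j$ is presented, and call $j$ \emph{postponed} if $a_j>r_j$. By the choice of $t$, the postponed jobs of one rest satisfy
\begin{equation}\label{post}
w(\text{postponed jobs due by }d)\le s_0(d-t)\qquad\text{for all }d\ge t.
\end{equation}

\noindent\textbf{The scheduler.} Define the planned speed and the planned capacity by
\[
\sigma_t(z)=\max\{s^*,\min\{1,2v_t(z)\}\},\qquad c_t(d)=\int_t^d\sigma_t(z)\,dz .
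\]
A presented job \emph{waits} until it is started or discarded. It is \emph{startable} at $t$ if $d_j>t$ and $w_j\le c_t(d_j)$. It is \emph{heavy} if $w_j>|I_j|/2$, and \emph{light} otherwise. At any instant of an active period, S2L first handles completions, then presentations, and then the following cases.

\smallskip
\noindent\textbf{Case I: No job is running.} Start any startable waiting job. If there is none, discard all waiting jobs.

\smallskip
\noindent\textbf{Case II: A job $k$ is running.} Run it at speed $\sigma_t(t)$. If a waiting heavy job $j$ has $t=d_j-w_j$ and $w_j>2w_k$, then abort and discard $k$, and start $j$. Several such jobs $j$ are examined one at a time.

\smallskip
On $I_j$, every planned speed from time $r_j$ onwards is at least $\mu_j=\max\{s^*,\min\{1,2\ell_j\}\}$. A heavy job has $\mu_j=1$, and by (\ref{post}) it is not postponed. A light job satisfies
\begin{equation}\label{light}
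w_j\le\mu_j(d_j-a_j)/2 .
\end{equation}
This follows from (\ref{post}) if $j$ is postponed, and from $\ell_j\ge w_j/|I_j|$ otherwise. So every job is startable when presented. Planned speeds never decrease, so a started job meets its deadline unless it is aborted.

The next lemma bounds the work that any schedule can do in terms of the levels. Define
\[
\rho_1(v)=\tfrac32\max\{s^*,\min\{1,2v\}\},\qquad \rho_2(v)=\max\{s^*,\min\{2,ev\}\}.
\]

\begin{lemma}\label{work}
Let $S$ be a set of jobs released by time $t$, whose postponed members all come from one rest. Let $H$ be an interval containing $[a_j,d_j)$ for every $j\in S$. For $i=1,2$, a partial schedule of speed at most $1$ does at most $\int_H\rho_i(v_t(z))\,dz$ work on $S$.
\end{lemma}

\begin{proof}
By (\ref{post}), the postponed members have volume at most $s_0|H|$. It suffices to bound the work on the other members by $\int_H(\rho_i(v_t)-s_0)$.

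We use nondecreasing threshold functions with $\tau_i(x)=\infty$ for $x>0$ and
\[
\tau_1(x)=\begin{cases}e^{x+1}/6,&x\le-1,\\ 1/2+x/3,&-1\le x\le0,\end{cases}
\qquad \tau_2(x)=e^x\quad(x\le0).
\]
Put $\delta_1=s^*/2$ and $\delta_2=s^*/e$. Fix $i$ and drop it from the notation. Let $\tilde\tau(x)$ equal $\tau(x)$ if $\tau(x)>\delta$, and $0$ otherwise.

\emph{Layer $x$} consists of the non-postponed jobs $j\in S$ with $\tilde\tau(x)<\ell_j\le\tilde\tau(x+1)$. Each such job belongs to layer $x$ for an interval of values $x$ of length $1$. The windows of layer $x$ lie in $A_x=\{z\in H:v_t(z)>\tilde\tau(x)\}$. By Lemma~\ref{levels}(b) and the speed bound, the schedule does at most $\min\{1,\tilde\tau(x+1)\}\,|A_x|$ work on this layer. Integrating over $x$, the total work is at most
\[
\int_H\Bigl(\psi\bigl(\max\{v_t(z),\delta\}\bigr)-\eta\Bigr)dz,
\]
where
\[
\psi(p)=\int_{\tau(x)<p}\min\{1,\tau(x+1)\}\,dx,\qquad \eta=\int_{\tau(x)\le\delta}\tau(x)\,dx .
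\]
The term $\eta$ accounts for the layers with $\tilde\tau(x+1)=0$. It remains to show that $\eta\ge s_0$, that $\psi_1(p)\le\min\{3p,3/2\}$, and that $\psi_2(p)\le\min\{ep,2\}$.

For $i=2$ we have $\eta=\delta_2\ge s_0$. Also $\psi_2(p)\le\int_{-\infty}^{\ln p}e^{x+1}dx=ep$, and $\psi_2(p)\le\int_{-\infty}^{-1}e^{x+1}dx+1=2$.

For $i=1$, we have $\eta=\delta_1$ if $\delta_1\le1/6$, and $\eta=\frac18+\frac32\delta_1^2$ otherwise. In both cases $\eta\ge\frac23\delta_1=s_0$. Since $\int_{-\infty}^0\tau_1=1/2$, we get $\psi_1(p)=3p$ on $[1/6,1/2]$ and $\psi_1(p)=3/2$ for $p>1/2$. Finally let $p=e^{-h}/6$ with $h>0$, so that $\psi_1(p)=\int_{-\infty}^{-h}\tau_1$. For $h\ge1$ this equals $ep\le3p$. For $h<1$ it equals $\frac12(1-h+h^2/3)\le\frac12e^{-h}=3p$. \qed
\end{proof}

\begin{lemma}\label{six}
S2L is $6$-competitive for throughput.
\end{lemma}

\begin{proof}
A \emph{busy period} $[b,f]$ is a maximal interval during which some job is running. Every job is presented in a busy period, and is finished or discarded by the end of that period.

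A busy period splits into \emph{chains}. The first job of a chain is started in Case I, each later job aborts its predecessor, and the last job is finished. Volumes more than double along a chain. So a chain whose first and last jobs have volumes $w$ and $w'$ has total volume at most $2w'-w$.

Let $V$ be the volume finished in the busy period, $N$ the volume of the first jobs of its chains, and $X$ the work done in it. Then $X\le2V-N$, and every job started in the period has volume at most $V$.

Let $S$ consist of the jobs presented in the period, except for the first jobs of chains. Let $d$ be the maximum of $f$ and the deadlines in $S$. We claim that $c_f(d)\le2V$. This is trivial if $d=f$. Otherwise $d=d_j$ for some $j\in S$, and there are three cases.

\smallskip
\noindent\textbf{Case 1: $j$ was started.} Then it was started at time $d_j-w_j\le f$, so $c_f(d)\le w_j\le V$.

\smallskip
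\noindent\textbf{Case 2: $j$ is heavy and was never started.} It is not startable at $f$, so $c_f(d)=d_j-f<w_j$. Hence the time $d_j-w_j$ lies in $[b,f)$. At that time $j$ failed to abort the running job, so $w_j\le2V$.

\smallskip
\noindent\textbf{Case 3: $j$ is light and was never started.} Then $\mu_j(d_j-f)\le c_f(d)<w_j$. By (\ref{light}), $w_j<\mu_j(f-a_j)\le X\le2V$.

\smallskip
This proves the claim. Apply Lemma~\ref{work} with $i=1$, $t=f$ and $H=[b,d)$. On the jobs presented in this period, OPT does work at most
\[
N+\tfrac32\bigl(X+c_f(d)\bigr)\le N+\tfrac32(4V-N)\le6V .
\]
Summing over the busy periods proves the lemma. \qed
\end{proof}

We now turn to energy. The difficulty is that $y$ depends on jobs that OPT rejects. We show that OPT is at least half loaded around each of them.

\begin{lemma}\label{swap}
For every job $j\notin J^*$ there is an interval $H\supseteq I_j$ with $w(J^*(H))>|H|/2$.
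\end{lemma}

\begin{proof}
Consider intervals $H\supseteq I_j$ whose endpoints are release times or deadlines. Call one \emph{violated} if $w(J^*(H))+w_j>|H|$. Since $J^*\cup\{j\}$ is infeasible, there is an inclusion-maximal violated interval $H$.

We claim that $(J^*\setminus J^*(H))\cup\{j\}$ is feasible. Otherwise some interval $H'\supseteq I_j$ of the same kind has $w(J^*(H')\setminus J^*(H))+w_j>|H'|$. As $w_j\le|I_j|$, this forces $H'\not\subseteq H$. Moreover $|H\cap H'|\ge w_j$, so
\[
w(J^*(H\cup H'))>|H|+|H'|-2w_j\ge|H\cup H'|-w_j .
\]
Thus $H\cup H'$ is violated, contradicting maximality.

By the claim and the optimality of $J^*$, we have $w(J^*(H))\ge w_j$. Since $H$ is violated, $2w(J^*(H))>|H|$. \qed
\end{proof}

\begin{lemma}\label{opt}
(a) A partial schedule of speed at most $\theta$ does at most $\max\{1,3\theta\}W^*$ work.
(b) $\int\min\{y,1/2\}^\alpha\le2E_d$.
\end{lemma}

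\begin{proof}
Let $U$ be the union of the intervals from Lemma~\ref{swap}, one for each rejected job. Choose a subfamily $\mathcal H$ with union $U$ that covers no point more than twice. Call a job \emph{inner} if its window lies in $U$. All other jobs belong to $J^*$.

Let $s=s'+s''$ be the rate at which OPT works on $J^*$, where $s'$ is the rate on inner jobs. Then $s'$ vanishes outside $U$, and $\int_Hs'\ge|H|/2$ for each $H\in\mathcal H$.

(a) We have
\[
\int_U(1-s')\le\sum_{H\in\mathcal H}\int_H(1-s')\le\sum_{H\in\mathcal H}\int_Hs'\le2\int s',
\]
so $|U|\le3\int s'$. The partial schedule does at most $\theta|U|$ work on inner jobs and at most $\int s''$ on the others.

(b) Fix $\theta\in(0,1/2)$ and let $A=\{y>\theta\}$. Slow the YDS schedule down to speed $\min\{y,1/2\}$. During $A$ it runs only jobs with windows in $A$. It does at most $|A\cap U|/2$ work on the inner ones. The others are finished by OPT during $A$, so their volume is at most $\int_As''$. Therefore
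\begin{align*}
\int\bigl(\min\{y,\tfrac12\}-\theta\bigr)_+
&\le\int_{A\setminus U}(s''-\theta)+\int_{A\cap U}\bigl(s''+\tfrac12-\theta\bigr)\\
&\le\int_{\mathbb R\setminus U}(s-\theta)_++\sum_{H\in\mathcal H}\int_H\bigl(s''+\tfrac12-\theta\bigr)\\
&\le\int_{\mathbb R\setminus U}(s-\theta)_++\sum_{H\in\mathcal H}\int_H(s-\theta)
\ \le\ 2\int(s-\theta)_+ .
\end{align*}
For $\theta\ge1/2$ the left side is $0$. Now integrate over $\theta$, using the identity $p^\alpha=\int_0^\infty\alpha(\alpha-1)\theta^{\alpha-2}(p-\theta)_+\,d\theta$. \qed
\end{proof}

\begin{lemma}\label{sleep}
Consider a partial schedule of speed $\sigma(t)\le1$ that follows the sleep rule and works whenever a presented job is pending. Suppose that $P(\sigma(t))\le\kappa\sigma(t)+D(t)$ whenever it works, where $D\ge0$. Then its energy is at most $\int D+8E^*$.
\end{lemma}

\begin{proof}
By Lemma~\ref{opt}(a), the energy spent while working is at most $3\kappa W^*+\int D$.

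In an active period the processor idles only within the guard interval $[t,u)$. By the minimality of $u$, the collected jobs due by $u$ can fill this interval at speed $s_0\le1/3$. Different guard intervals are disjoint and use different jobs. So by Lemma~\ref{opt}(a), $s_0$ times their total length is at most $W^*$. As $g\le3\kappa s_0$, this idling costs at most $3\kappa W^*$.

Let $R_0,A_1,R_1,\dots,A_k,R_k$ be the rests and active periods in order. The job that defines the guard interval of $A_i$ has its window in $R_{i-1}\cup A_i$. OPT works at some time $p_i$ in this window, since otherwise it could add the job to its schedule.

For $1\le i\le k-2$, the rest $R_i$ lies between $p_i$ and $p_{i+2}$. Including a possible wake-up at its end, it costs at most $2\min\{g|R_i|,L\}$. Either OPT is awake throughout $R_i$, or it wakes up in $(p_i,p_{i+2}]$. Each wake-up of OPT lies in at most two of these intervals, and its first wake-up lies in none. The remaining rests $R_0$, $R_{k-1}$ and $R_k$ cost at most $4L$ together, which we charge to that first wake-up. Hence all rests cost at most $2E_s+4E_w$.

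By (\ref{basic}), the total is at most $\int D+6(E_d+E_s)+2E_s+4E_w\le\int D+8E^*$. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t1}.}
Lemma~\ref{six} gives the throughput bound. For any $q>0$, a positive speed $m=\max\{s^*,\min\{1,qv\}\}$ satisfies
\begin{equation}\label{power}
P(m)\le\kappa m+\min\{1,qv\}^\alpha .
\end{equation}
Indeed, either $m=s^*$ and $P(m)=\kappa m$, or $m=\min\{1,qv\}$ and $g\le\kappa s^*\le\kappa m$.

So Lemma~\ref{sleep} applies to S2L with $D=\min\{1,2v\}^\alpha$. Lemmas~\ref{levels}(a) and~\ref{opt}(b) give $\int D\le2^{\alpha+1}E_d$. Lemma~\ref{opt}(a), applied to the slowed-down YDS schedule, also gives $\int D\le2\int\min\{y,1/2\}\le3W^*$. By (\ref{basic}), this is at most $3E_s/g$. \qed

\section{Algorithm SeL}

SeL simulates a schedule $F$ that may accept parts of jobs. When a job is presented, $F$ accepts the largest part that keeps its pending work feasible at speed $1$. The sleep rule is applied to $F$.

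At time $t$, call $u>t$ \emph{tight} if the pending work of $F$ due by $u$ equals $u-t$. Let $h(t)$ be the largest tight time, or $t$ if there is none. Whenever work is pending, $F$ runs EDF. Its speed $\sigma(t)$ is $1$ if $h(t)>t$, and otherwise it is
\[
m(t)=\max\{s^*,\min\{1,ev(t)\}\}=\min\{1,\rho_2(v(t))\}.
\]
The pending work of $F$ therefore stays feasible, and a tight time stays tight until it is reached.

A job becomes \emph{urgent} if its deadline is at most $h$ just after its presentation, or if it is still pending in $F$ when $h$ rises to or beyond its deadline. A job that is not accepted in full is urgent at once. By (\ref{post}), a postponed job is accepted in full and is not urgent at its presentation. While $h(t)>t$, the schedule $F$ works only on urgent jobs.

\smallskip
\noindent\textbf{Case I: $h(t)=t$.} SeL copies $F$.

\smallskip
\noindent\textbf{Case II: $h(t)>t$.} SeL runs EDF at speed $1$ on a set $K$ of \emph{admitted} urgent jobs, and idles if $K$ is empty. An \emph{epoch} begins whenever $K$ becomes nonempty. Let $V$ be the total original volume of the jobs admitted so far in the current epoch. The set $K$ is maintained by three rules.
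\begin{enumerate}
\item When $h$ rises, the previously presented jobs that become urgent are admitted, with their remaining work.
\item Next, a newly presented urgent job is admitted if $K$ stays feasible at speed $1$. Otherwise it \emph{waits}.
\item At time $d_j-w_j$, a waiting job $j$ is discarded if $w_j\le2V$. Otherwise all of $K$ is discarded, and a new epoch begins with the admission of $j$.
\end{enumerate}

A job that is not yet urgent has the same remaining work in SeL and in $F$. Hence jobs that never become urgent are finished.

Rule 1 preserves feasibility. Suppose that $h$ rises from $h^-$ to $h^+$. The jobs in $K$ are due by $h^-$. The jobs being admitted can be scheduled in $[h^-,h^+)$, because $F$ is feasible and was fully booked until $h^-$. So $K$ is always feasible, and it is empty in Case I.

\begin{lemma}\label{four}
SeL is $4$-competitive for throughput.
\end{lemma}

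\begin{proof}
Consider a maximal interval $[b,f]$ in which $K$ is nonempty, and number its epochs $1,\dots,k$. Write the final value of $V$ in epoch $i$ as $V_i=x_i+N_i$. Here $x_i$ is the volume of the job admitted by Rule 3, with $x_1=0$, and $N_i$ is the volume admitted by Rules 1 and 2. Then $x_{i+1}>2V_i$ and $f-b\le\sum_iV_i$. All jobs of the last epoch are finished.

Suppose that $j$ starts to wait in this interval. It is not postponed, so this happens at time $r_j$. Since $j$ does not fit, the remaining work of $K$ then exceeds $d_j-w_j-r_j$. This work falls at rate $1$, and Rule 3 can only increase it. So $d_j-w_j\le f$. Whether or not Rule 3 admits $j$, we have $w_j\le2V_k$. Hence the windows of all these waiting jobs lie in $[b,f+2V_k]$.

On the jobs that become urgent in this interval, OPT therefore does work at most
\[
\sum_iN_i+\sum_iV_i+2V_k=\sum_i(2V_i-x_i)+2V_k
=4V_k+\sum_{i<k}(2V_i-x_{i+1})\le4V_k .
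\]
Every urgent job is counted in one such interval, and SeL finishes all other jobs. \qed
\end{proof}

It remains to bound the extra speed that $F$ needs when a time is tight.

\begin{lemma}\label{extra}
The integral of $\sigma-m$ over the times when $F$ works is at most $\int(\min\{2,ev\}-1)_+$. If the instance is feasible at speed $1/e$, then $F$ accepts every job in full.
\end{lemma}

\begin{proof}
Take a maximal interval on which $h(t)>t$, and let $f$ be its right end. Extend it to the left to the longest interval $H=[b,f)$ in which $F$ continuously runs jobs due by $f$. Any two intervals obtained in this way are nested or disjoint. Outside them, $F$ works at speed $m$.

Let $S$ be the jobs presented in $H$ and due by $f$. Since $F$ uses EDF, it has no work due by $f$ just before $b$. So it runs only jobs of $S$ during $H$. Also $H$ lies within one active period. Lemma~\ref{work} with $i=2$ gives $\int_H\sigma\le\int_H\rho_2(v)$, and hence
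\[
\int_H(\sigma-m)\le\int_H(\rho_2(v)-m)=\int_H(\min\{2,ev\}-1)_+ .
\]
Summing over the maximal intervals $H$ proves the first statement.

If the instance is feasible at speed $1/e$, then $v\le y\le1/e$ and so $\rho_2(v)=m$. Apply Lemma~\ref{work} to a schedule that finishes $S$. This gives $w(S)\le\int_Hm\le\int_H\sigma$, so $F$ processes all of $S$ in full. A job accepted only in part would belong to such a set $S$, so there is no such job. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t3}.}
Lemma~\ref{four} gives the throughput bound. If $F$ accepts every job in full, then $K$ always equals the urgent pending work of $F$. In that case no job waits and SeL finishes everything.

SeL is awake exactly when $F$ is and never runs faster, so it suffices to bound the energy of $F$. Since $P'\le\alpha$ on $[0,1]$, inequality (\ref{power}) gives
\[
P(\sigma)\le\kappa\sigma+\min\{1,ev\}^\alpha+\alpha(\sigma-m)
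\]
whenever $F$ works. By Lemmas~\ref{sleep} and~\ref{extra}, the energy is at most
\[
8E^*+\int\Bigl(\min\{1,ev\}^\alpha+\alpha(\min\{2,ev\}-1)_+\Bigr).
\]
The integrand is at most $\alpha+1$. By Bernoulli's inequality it is also at most $(ev)^\alpha$. It is therefore at most $\max\{e^\alpha,(\alpha+1)2^\alpha\}\cdot\min\{v,1/2\}^\alpha$. Lemmas~\ref{levels}(a) and~\ref{opt}(b) complete the proof. \qed

\section{Lower Bound}

\noindent\textbf{Proof of Theorem~\ref{t2}.}
Choose $x,\varepsilon\in(0,1)$ with $(1+\varepsilon)x<1/\gamma$. Consider the following three jobs, where all times and volumes are in units of a large number $M$.
\begin{center}
\begin{tabular}{c|c|c}
\ job\ &\ window\ &\ volume\ \\ \hline
1&$[0,2x)$&$(1+\varepsilon)x$\\
2&$\ [x,1+x)\ $&$1$\\
3&$[2x,2)$&$\ (1+\varepsilon)(1-x)$
\end{tabular}
\end{center}
Job 2 cannot be finished together with either of the others. On the instance $\{1,2\}$, a $\gamma$-competitive deterministic algorithm must finish job 2, because job 1 is too small. It therefore runs at speed $1$ throughout $[x,2x)$. It does the same on the instance $\{1,2,3\}$, since job 3 is released only at time $2x$. So it spends at least $Mx(1+g)$ energy.

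On the instance $\{1,2,3\}$, the maximum throughput is $(1+\varepsilon)M$. It is attained by running jobs 1 and 3 at speed $(1+\varepsilon)/2$ throughout $[0,2)$. Hence
\[
c\ \ge\ \frac{Mx(1+g)}{L+2M\bigl(((1+\varepsilon)/2)^\alpha+g\bigr)} .
\]
Let $M\to\infty$, then $\varepsilon\to0$, and then $x\to1/\gamma$.

A randomized algorithm must finish job 2 on the instance $\{1,2\}$ with probability at least $1/\gamma-(1+\varepsilon)x$. This probability multiplies the numerator above, and $x=1/(2\gamma)$ gives the stated bound. \qed

\section{Conclusion}

For a speed-bounded processor with a sleep state, the best energy ratio at any fixed throughput ratio $\gamma\ge6$ is $\Theta(1+\min\{2^\alpha,T^\alpha/g\})$. For deterministic algorithms with $4\le\gamma<6$, our results place the worst-case energy ratio between $\Omega(2^\alpha)$ and $O(e^\alpha)$, and we have not closed this gap. It would also be interesting to know whether levels give similar bounds on several speed-bounded processors.

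\end{document}
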